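# Learning a Cluster Design from Repeated Experiments: A Square-Root Law on General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. (2025) tailor a cluster-randomized design to the error covariance, which they learn from $N$ repetitions of an experiment on $R$ regions. We determine how well this can be done on a worst-case interference graph. We assume neighborhood interference, a known outcome regression, and Gaussian errors with non-negative covariances. We allow any sequential design, paired with a doubly robust estimator that puts positive weight only on fully treated regions and negative weight only on fully controlled ones. The benchmark is the best mixture of cluster designs for the true covariance. The minimax ratio of design-dependent mean squared errors is at least $c\sqrt{R/N}$ and at most $C\big(1+\sqrt{(R/N)\log(e+R/N)}\big)$. Thus order $R$ repetitions are necessary and sufficient for a bounded ratio. This threshold persists against the best single partition, even when all unbiased linear weights are allowed. The upper bound carries no computational guarantee.

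## 1. Introduction

**Background.** Interference favors large clusters, while positively correlated errors favor small ones. Zhu et al. (2025) quantify this tension for a doubly robust (DR) estimator of the average treatment effect (ATE). Their causal graph cut algorithm estimates the error covariance $\Sigma$ from earlier repetitions and updates the clusters accordingly. In simulations it nearly matches a version that is told $\Sigma$. We ask how much of this adaptivity any algorithm can guarantee.

**Example 1: Marketplaces.** A two-week ridesharing experiment may yield 14 daily repetitions on 85 regions. The sample covariance is then singular.

**Example 2: Social networks.** Here $R$ can exceed $N$ by many orders of magnitude. A small group of users may share a weak common shock that the graph does not reveal.

**Contributions.** Our results hold under Assumption 1 below and concern worst-case graphs.

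**Theoretically**, we construct graphs on which every exposure-weighted procedure (Section 2) loses a factor of order $\sqrt{R/N}$ against the best mixture of cluster designs. This class of procedures includes causal graph cut run with the true regression. The hard covariances have unit variances and correlations below $1/N$. Against the best single partition, we prove a loss of order $(R/N)^{1/3}$ up to a logarithm, and of order $\sqrt R$ when $N=1$.

**Methodologically**, we give a procedure that matches the square-root bound on every graph, up to a factor $\sqrt{\log(e+R/N)}$. The direct analysis of minimizing an upper confidence bound on the variance gives only order $R/N$, up to a logarithm. The quadratic improvement comes from deciding which regions to leave to the global design.

### 1.1 Related works

**Design with correlated outcomes.** The closest work is Zhu et al. (2025), which builds on a variance formula of Yang et al. (2024) and gives no guarantee for the learned design. Basse and Airoldi (2018) and Thiyageswaran et al. (2026) optimize designs under specified models of network correlation. Viviano (2020) proves regret bounds for pilot-based designs. There, dependence is local and covariances are functions of exposures and discrete observed types. We impose no such structure.

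**Minimax design under interference.** Cluster designs are studied by Ugander et al. (2013), Leung (2022) and Viviano et al. (2023), and random partitions by Ugander and Yin (2023). We borrow conflicts, and the idea of exposing non-conflicting units, from Kandiros et al. (2024). Kandiros et al. (2026) and Karwa and Airoldi (2026) prove lower bounds for worst-case potential outcomes. Our criterion instead compares a procedure with the oracle for each covariance.

**Covariance estimation.** Our hard covariances are the correlated-subset matrices of Arias-Castro et al. (2012). Our uniform variance estimates use Maurey's sampling argument and are a variant of the transfer principle of Oliveira (2013).

## 2. Preliminaries

Throughout, $c$ and $C$ are positive absolute constants. We write $\langle K,M\rangle=\operatorname{tr}(KM)$, $\|v\|_M^2=v^\top Mv$ and $D_x=\operatorname{diag}(x)$. Vector inequalities are entrywise.

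**Repeated experiments.** The regions are the vertices of a known undirected graph, with closed neighborhoods $\mathcal N_i$. Regions $i,j$ *conflict* if $\mathcal N_i\cap\mathcal N_j\ne\emptyset$. In repetition $t$ we see covariates $O_t$, assign $A_t\in\{0,1\}^R$, and observe
$$Y_{i,t}=g_i(A_t,O_t)+\varepsilon_{i,t}.$$
The $O_t$ are i.i.d. and independent of earlier data. The ATE is the mean of $\mathrm{CATE}(O)=\sum_i[g_i(\mathbf 1,O)-g_i(\mathbf 0,O)]$.

**Assumption 1.** Each $g_i$ is known and depends on $A$ only through $A_{\mathcal N_i}$. The error $\varepsilon_t\sim N(0,\Sigma)$ is independent of everything observed or drawn before $Y_t$. The unknown $\Sigma$ lies in $\mathcal S_+$, the set of positive definite matrices with non-negative entries.

Zhu et al. also take $g$ as known in deriving their Theorem 1, and assume non-negative covariances in their Proposition 2.

**Estimation.** A *procedure* $\pi$ draws $A_t$ and weights $w_t\in\mathbb R^R$ from any law determined by the history $H_t$, which consists of the past data and $O_t$. It reports
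$$\frac1N\sum_{t=1}^N\Big[\mathrm{CATE}(O_t)+\sum_i w_{i,t}\{Y_{i,t}-g_i(A_t,O_t)\}\Big].$$
It is *unbiased* if, for all $i,t$ and every function $f$,
$$\mathbb E[w_{i,t}f(A_{\mathcal N_i,t})\mid H_t]=f(\mathbf 1)-f(\mathbf 0).\tag{1}$$
This keeps the estimator unbiased when $g$ is replaced by a wrong working model.

Let $T_i(\mathbf 1)$ and $T_i(\mathbf 0)$ indicate that $\mathcal N_i$ is fully treated or fully controlled. An unbiased procedure is *exposure-weighted* if $w_i>0$ only when $T_i(\mathbf 1)=1$, and $w_i<0$ only when $T_i(\mathbf 0)=1$. In that case $\mathbb E[|w_{i,t}|\mid H_t]=2$. The DR estimator of Zhu et al. is exposure-weighted under every design with positive exposure probabilities.

The mean squared error equals $\{\operatorname{Var}\mathrm{CATE}(O)+V_N(\pi,\Sigma)\}/N$. Its design-dependent part is governed by
$$V_N(\pi,\Sigma)=\frac1N\sum_{t=1}^N\mathbb E\|w_t\|_\Sigma^2.$$

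**Design.** A cluster design treats the clusters of a partition $\mathcal C$ by independent fair coins. Let $\mathcal C(i)$ be the set of clusters meeting $\mathcal N_i$. The DR weights are $w_i^{\mathcal C}=2^{|\mathcal C(i)|}\{T_i(\mathbf 1)-T_i(\mathbf 0)\}$, with second moments
$$K^{\mathcal C}_{ij}=2^{1+\kappa_{ij}}\,\mathbb I(\kappa_{ij}>0),\qquad \kappa_{ij}=|\mathcal C(i)\cap\mathcal C(j)|.$$

A *mixture* first draws a partition $\mathcal C$ and multipliers $a\in\mathbb R_+^R$ from a finitely supported law. It then tosses the coins and uses $w_i=a_iw_i^{\mathcal C}$. Its *kernel* is $K=\mathbb E[D_aK^{\mathcal C}D_a]$, and its *cost* is $\langle K,\Sigma\rangle$. It is exposure-weighted when $\mathbb Ea=\mathbf 1$. Random partitions with inverse-probability weights are an example.

Let $\mathcal K(x)$ be the set of kernels of mixtures with $\mathbb Ea\ge x$. Scaling multipliers down cannot raise the cost for $\Sigma\in\mathcal S_+$, so any $K\in\mathcal K(\mathbf 1)$ can be run with $\mathbb Ea=\mathbf 1$ at no greater cost. The two oracle values are
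$$V^*(\Sigma)=\inf_{K\in\mathcal K(\mathbf 1)}\langle K,\Sigma\rangle\ \le\ V^{\rm fix}(\Sigma)=\min_{\mathcal C}\langle K^{\mathcal C},\Sigma\rangle.$$
The second is the target of causal graph cut.

## 3. The Price of Learning the Covariance

Section 3.1 gives the lower bounds. Section 3.2 treats a single experiment, and Section 3.3 gives the learning algorithm. All proofs are in Appendix A.

### 3.1 Hidden correlation: lower bounds

**Theorem 1.** Under Assumption 1, for all $R,N\ge1$ there is a graph on $R$ regions on which every exposure-weighted procedure satisfies
$$V_N(\pi,\Sigma)\ge c\big(1+\sqrt{R/N}\big)\,V^*(\Sigma)$$
for some $\Sigma$ with unit diagonal and off-diagonal entries in $\{0,1/(32N)\}$.

We explain the construction informally, ignoring logarithms. About half the regions each conflict with about $d^2$ others. A hidden fraction $1/d$ of them have pairwise correlation of order $1/N$, too weak to reveal which they are.

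1. **The global design** pays $(R/d)^2/N$ for this correlation.
2. **Cancelling it without knowing the hidden set** forces exposure probabilities down to $d^{-2}$, at cost $Rd^2$.
3. **The oracle** separates only the $R/d$ hidden regions. Each conflicts with about $d$ other hidden regions, so the cost is of order $R$.

Taking $d^4=R/N$ gives the square root. Polynomial losses remain when the oracle is weakened and the learner is strengthened.

**Proposition 1.** Under Assumption 1, for all $R,N\ge1$, each of the following holds on some graph with $R$ regions.

(i) Every exposure-weighted procedure has
$$\sup_{\Sigma\in\mathcal S_+}\frac{V_N(\pi,\Sigma)}{V^{\rm fix}(\Sigma)}\ge \frac{c\,(R/N)^{1/3}}{\log(e+R/N)}.$$

(ii) For every unbiased procedure, the same supremum is at least $c(R/N)^{1/13}$.

### 3.2 Single experiments: a design that uses no data

**Proposition 2.** Suppose Assumption 1 holds.

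(i) Every graph has a mixture in $\mathcal K(\mathbf 1)$ whose cost is at most $2\sqrt R\,V^*(\Sigma)$ for all $\Sigma\in\mathcal S_+$.

(ii) If $R=2q^2$ with $q$ prime, there is a graph on which every exposure-weighted procedure has $\sup_{\Sigma\in\mathcal S_+}V_1(\pi,\Sigma)/V^{\rm fix}(\Sigma)\ge\sqrt{R/8}$.

### 3.3 Splitting the regions: the detailed algorithm

For positive semidefinite $M$, define $\varphi_M(x)=\inf_{K\in\mathcal K(x)}\langle K,M\rangle^{1/2}$. This prices the estimation of a share $x_i$ of each region's effect. The algorithm first takes out the shares that are certifiably cheap. It then takes out those that visibly inflate the variance of the global design, and leaves the rest to that design.

**Algorithm 1** (repetition $t$; $n_0$ is a large absolute constant).

1. Put $n=\lfloor(t-1)/2\rfloor$. If $n<\max\{n_0,4\log(eR)\}$, run the design of Proposition 2(i) and skip the other steps.
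2. Let $k\le R$ be the largest integer with $k\log(eR/k)\le n/4$. Let $\hat\Sigma_1,\hat\Sigma_2$ be the empirical second moments of two disjoint batches of $n$ past residual vectors. Put
$$\hat\sigma_i=(\hat\Sigma_1)_{ii}^{1/2},\quad M=\hat\Sigma_1+\hat\sigma\hat\sigma^\top/k,\quad \varphi=\varphi_M,\quad\eta=(Rk)^{-1/4}.$$
3. Let $\hat x$ minimize $\varphi(x)+\eta\hat\sigma^\top(\mathbf 1-x)$ over $[0,1]^R$. Put $y=\mathbf 1-\hat x$.
4. Let $\hat z$ minimize $F(z)=\varphi(z)+\|y-z\|_{\hat\Sigma_2}+\hat\sigma^\top z/\sqrt k$ over $0\le z\le y$.
5. Choose $\hat K\in\mathcal K(\hat x+\hat z)$ with $\langle\hat K,M\rangle\le2\varphi(\hat x+\hat z)^2$. With probability $1/2$, run its mixture with doubled multipliers. Otherwise run the global design with multipliers $2(y-\hat z)$. Scale each region's multiplier down to overall mean one.

**Theorem 2.** Under Assumption 1, Algorithm 1 is exposure-weighted. For every graph, every $N$ and every $\Sigma\in\mathcal S_+$, it satisfies
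$$V_N(\pi,\Sigma)\le C\min\Big\{\sqrt R,\ 1+\sqrt{\tfrac RN\log\big(e+\tfrac RN\big)}\Big\}\,V^*(\Sigma).$$

Since $V^*\le V^{\rm fix}$, a bounded ratio against either oracle is attainable once $N\ge R$. By Proposition 1(ii), no unbiased procedure attains one on all graphs when $N=o(R)$.

## Appendix A. Proofs

### A.1 Basic facts

**(F1)** Every $K\in\mathcal K(x)$ is a finite sum of matrices $vv^\top$ with $v\ge0$, and $K_{ii}\ge4x_i^2$.

Indeed, $K^{\mathcal C}=\sum_Jv_Jv_J^\top$, where $J$ ranges over sets of clusters of odd size and $(v_J)_i=2\,\mathbb I(J\subseteq\mathcal C(i))$. The diagonal bound is Jensen's inequality. In particular, $V^*(\Sigma)\ge4\operatorname{tr}\Sigma$.

**(F2)** The global design gives $4xx^\top\in\mathcal K(x)$. If $K\in\mathcal K(\mathbf 1)$, then $D_xKD_x\in\mathcal K(x)$. If no two regions of $I$ conflict, making each $\mathcal N_i$, $i\in I$, a cluster gives $4D_{\mathbf 1_I}\in\mathcal K(\mathbf 1_I)$.

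**(F3)** If $K_l\in\mathcal K(x_l)$ and the numbers $p_l>0$ sum to one, then $\sum_lK_l/p_l\in\mathcal K(\sum_lx_l)$.

To see this, run mixture $l$ with probability $p_l$ and divide its multipliers by $p_l$. Optimizing over the $p_l$ shows that $\varphi_M$ is subadditive. It is also monotone and at most $2\|x\|_M$, hence continuous.

**(F4)** For positive semidefinite $K$ and $\Sigma$, we have $\|Ku\|_\Sigma^2\le(u^\top Ku)\langle K,\Sigma\rangle$.

This holds because the largest eigenvalue of $K^{1/2}\Sigma K^{1/2}$ is at most its trace.

### A.2 Proof of Theorem 1

Put $\lambda=R/N$. For the identity covariance, both oracles equal $4R$. Taking $f=2A_i-1$ in (1) gives $\mathbb Ew_i^2\ge4$, so the ratio is at least one. Here and in Proposition 1, we may therefore assume that $\lambda$ exceeds a large constant.

**Step 1: the graph.** Let $d$ be a large integer with $d^3\le R/3$. Put $q=\lfloor R/(2d)\rfloor$ and $m=dq$, so that $d^3\le R/3\le m\le R/2$.

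Take $m$ *sites* and $m$ *hubs*, the latter indexed by $[d]\times[q]$. Any other regions are isolated. Join site $i$ to the hubs $(l,\xi_{il})$ for $l\in[d]$, where the $\xi_{il}$ are independent and uniform on $[q]$. Two sites conflict exactly when they share a hub.

Let $h=\lceil20m\log d/d^2\rceil$. Let $\psi_i(A)$ be the treated fraction of site $i$'s hubs, and $\bar\psi(A)$ the treated fraction of all hubs. With probability at least $3/4$, both of the following hold.

- **(G1)** Any two disjoint sets of $h$ sites have a conflict between them.
- **(G2)** For every assignment $A$, $\sum_i(\psi_i(A)-\bar\psi(A))^2\le2m/d$.

For (G1), fix the two sets and a coordinate $l$. For large $d$ we have $h/q\le1/32$ and $h^2/q\ge3$. The first set takes at most $h/2$ distinct values in coordinate $l$ with probability at most $2^h(h/q)^{h/2}\le e^{-h}$. Otherwise, the second set avoids these values with probability at most $e^{-h^2/(2q)}$.

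The two probabilities sum to at most $e^{-h^2/(4q)}$. Coordinates are independent, so there is no conflict with probability at most $e^{-dh^2/(4q)}\le d^{-5h}$. There are at most $(em/h)^{2h}\le d^{4h}$ pairs of sets, so (G1) fails with probability at most $d^{-h}$.

For (G2), fix $A$. Hoeffding's inequality gives $\mathbb P(|\psi_i-\bar\psi|>u)\le2e^{-2du^2}$, so $\mathbb E\exp\{d(\psi_i-\bar\psi)^2\}\le3$. Sites are independent and there are $2^m$ hub assignments. Hence (G2) fails with probability at most $(6/e^2)^m$.

**Step 2: the prior.** Let $\rho=1/(32N)$ and $0<\delta\le1/2$. Draw independent $s_i\sim\mathrm{Bernoulli}(\delta)$ on the sites, and set $s_i=0$ elsewhere. Put $S=\{i:s_i=1\}$ and
$$\Sigma_s=I+\rho(ss^\top-D_s).$$
Write $\varepsilon_{i,t}=\sqrt{\rho s_i}\,f_t+\sqrt{1-\rho s_i}\,\zeta_{i,t}$, with independent standard normal $f_t$ and $\zeta_{i,t}$.

Fix the graph and a repetition $t\le N$, and write $w=w_t$. Let $\mathcal G$ be generated by $H_t$ and $f_1,\dots,f_{t-1}$. Given $\mathcal G$, the pair $(A_t,w)$ is independent of $s$ and still satisfies (1). The $s_i$ are conditionally independent, with means
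$$p_i=\frac{\delta L_i}{1-\delta+\delta L_i}$$
on sites and $p_i=0$ elsewhere. Here $L_i=dP_1/dP_0$, and $P_b$ is the law of $(f_r,\varepsilon_{i,r})_{r<t}$ given $s_i=b$. Therefore
$$v:=\mathbb E\|w\|_{\Sigma_s}^2\ \ge\ \tfrac12\mathbb E\|w\|_2^2+\rho\,\mathbb E(p^\top w)^2.\tag{2}$$
We may assume $v<\infty$.

We have $\mathrm{KL}(P_1\|P_0)=-\frac{t-1}2\log(1-\rho)\le1/32$. Pinsker's inequality gives $P_1(L_i>2)\le2\,\mathrm{TV}(P_1,P_0)\le1/4$. Since $p_i>2\delta$ implies $L_i>2$,
$$\mathbb E[p_i\,\mathbb I(p_i>2\delta)]=\mathbb P(s_i=1,\ p_i>2\delta)\le\delta/4.\tag{3}$$

**Step 3: the learner.** Suppose (G1) holds. A site with positive weight cannot share a hub with a site with negative weight. So one of these two groups has fewer than $h$ sites, and
$$\sum_ip_i|w_i|\le|p^\top w|+4\delta\sqrt h\,\|w\|_2+2\sum_ip_i\,\mathbb I(p_i>2\delta)\,|w_i|.$$
Take expectations, using $\mathbb E[|w_i|\mid\mathcal G]=2$ together with (2) and (3):
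$$2\delta m\le\sqrt{v/\rho}+4\delta\sqrt{2hv}+\delta m.$$
Thus $v\ge\min\{\rho\delta^2m^2/4,\ m^2/(128h)\}$. Averaging over $t$ gives
$$\mathbb E_sV_N(\pi,\Sigma_s)\ge cR\min\{\delta^2\lambda,\ d^2/\log d\}.\tag{4}$$

**Step 4: the oracle.** Set $\delta=\sqrt{\log d}/d$ and $\Delta=\delta d^2$. Expectations in this step are over both the graph and $s$.

For a site $i$, let $X_i$ count the sites of $S\setminus\{i\}$ that conflict with $i$. Let $Z_i$ count the conflicting pairs among those sites. The pair $(X_i,Z_i)$ is independent of $s_i$, and $X_i$ is binomial with mean at most $\Delta$.

If three sites conflict pairwise, either they all agree in one coordinate or three distinct coordinates witness the three conflicts. This has probability at most $d/q^2+d^3/q^3\le2d^3/m^2$. Hence $\mathbb EZ_i\le\delta^2d^3=\Delta^2/d$.

Call $i$ *bad* if $X_i>2\Delta$ or $Z_i>\Delta^2/\sqrt d$, and *good* otherwise. By Chebyshev's and Markov's inequalities, $\mathbb P(i\text{ is bad})\le2/\sqrt d$. We cover the regions with three mixtures.

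*Regions outside $S$.* Their errors are independent, so the global design on them costs at most $4R$.

*Good sites in $S$.* Alon et al. (1999) prove the following. If a graph has degrees at most $b$ and each neighborhood spans at most $b^2/\beta$ edges, where $2\le\beta\le b^2$, then its chromatic number is at most $Cb/\log\beta$.

Apply this to the conflicts among good sites of $S$, with $b=2\Delta$ and $\beta=4\sqrt d$. These sites split into $\chi\le C\Delta/\log d$ conflict-free sets. By (F2) and (F3), choosing one uniformly costs at most $4\chi|S|$. The expectation of this is at most $Cm\delta\Delta/\log d=Cm$.

*Bad sites in $S$.* Order them at random, and keep each site that precedes all the others with which it conflicts. The kept set is conflict-free and contains $i$ with probability at least $1/(1+X_i)$. Inverse-probability multipliers give a diagonal kernel with entries at most $4(1+X_i)$. By Cauchy–Schwarz, the expected cost is at most $C\delta m\Delta d^{-1/4}\le Cm$.

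Mixing the three with equal probabilities gives $\mathbb EV^*(\Sigma_s)\le CR$.

**Step 5: conclusion.** By Markov's inequality, some graph satisfies both (G1) and $\mathbb E_sV^*(\Sigma_s)\le CR$. On this graph, use
$$\max_s\frac{V_N(\pi,\Sigma_s)}{V^*(\Sigma_s)}\ge\frac{\mathbb E_sV_N(\pi,\Sigma_s)}{\mathbb E_sV^*(\Sigma_s)}.$$
Choose $d=\lfloor\lambda^{1/4}\sqrt{\log\lambda}\rfloor$, which satisfies $d^3\le\lambda/3\le R/3$. Both terms of the minimum in (4) are then of order $\sqrt\lambda$. ∎

### A.3 Proof of Proposition 1

Use the same construction with $\delta=d^{-2}$. Assign each hub adjacent to $S$ to one adjacent site of $S$. Each $j\in S$ forms a cluster with its assigned hubs. All remaining regions form one further cluster.

A site has $|\mathcal C(i)|\le1+X_i$. The same holds for a hub if $X_i$ denotes its number of neighbors in $S$. All these $X_i$ are binomial with mean at most one, so $\mathbb E8^{X_i}\le e^7$. The diagonal of $\Sigma_s$ therefore contributes at most $CR$ to the expected cost.

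Off-diagonal terms involve only sites of $S$, whose neighborhoods avoid the further cluster. Write $i\sim j$ if $i,j\in S$ are equal or conflict. For $i,i'\in S$, the entry $K^{\mathcal C}_{ii'}$ is at most $2^{2+X_i}$, and it vanishes unless $i\sim j\sim i'$ for some $j$. These terms thus total at most
$$\sum_{j\in S}\sum_{i\sim j}(1+X_j)2^{2+X_i}\le2\sum_{j\in S}\sum_{i\sim j}(4^{X_i}+4^{X_j})\le4\sum_{j\in S}8^{X_j}.$$
Hence some graph satisfies (G1), (G2) and $\mathbb E_sV^{\rm fix}(\Sigma_s)\le CR$.

(i) Apply (4) with $d=\lfloor\lambda^{1/6}\rfloor$.

(ii) A Gaussian integral gives
$$\mathbb E_{P_0}L_i^3=\{(1-\rho)\sqrt{1-4\rho}\}^{-(t-1)}\le2.$$
Since $p_i\le2\delta L_i$, we obtain $\mathbb Ep_i^3=\delta\,\mathbb E_{P_1}p_i^2\le8\delta^3$. Hölder's inequality, $|\psi_i-\bar\psi|\le1$ and (G2) now give
$$\mathbb E\sum_ip_i^2(\psi_i-\bar\psi)^2\le(8\delta^3m)^{2/3}(2m/d)^{1/3}\le6\delta^2md^{-1/3}.$$
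By (1), $\mathbb E[w_i\psi_i\mid\mathcal G]=1$ for every site. Write $\psi_i=\bar\psi+(\psi_i-\bar\psi)$, and apply Cauchy–Schwarz and (2):
$$\delta m=\mathbb E\sum_ip_iw_i\psi_i\le\sqrt{v/\rho}+\sqrt{12\,v\,\delta^2md^{-1/3}}.$$
So $v\ge cR\min\{\lambda/d^4,\ d^{1/3}\}$ in every repetition. Take $d=\lfloor\lambda^{3/13}\rfloor$. ∎

### A.4 Proof of Proposition 2

(i) Repeatedly remove conflict-free sets of size greater than $\sqrt R$. This stops after $\ell\le\sqrt R$ removals. Let $U$ be the remainder, and let $\alpha\le\sqrt R$ be the size of its largest conflict-free subset.

Use each removed set with probability $1/(\ell+\alpha)$, and the global design on $U$ with probability $\alpha/(\ell+\alpha)$. By (F2) and (F3), the cost is
$$(\ell+\alpha)\Big[4\sum_{i\notin U}\Sigma_{ii}+\frac4\alpha\|\mathbf 1_U\|_\Sigma^2\Big],\tag{5}$$
where the last term is absent if $U$ is empty.

Take any $K\in\mathcal K(\mathbf 1)$, and let $K_U,\Sigma_U$ be the principal submatrices on $U$. The Motzkin–Straus theorem states that, for $x\ge0$ on $U$, the sum of $x_ix_j$ over ordered equal or conflicting pairs is at least $(\sum_ix_i)^2/\alpha$. Such pairs have $K^{\mathcal C}_{ij}\ge4$. Hence every probability vector $\mu$ on $U$ satisfies
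$$\mu^\top K_U\mu\ge\frac4\alpha\,\mathbb E\Big(\sum_{i\in U}a_i\mu_i\Big)^2\ge\frac4\alpha.$$
Let $\mu$ minimize the left side, with value $\tau$. Optimality gives $K_U\mu\ge\tau\mathbf 1$. Since $\Sigma$ has non-negative entries, (F4) yields $\tau^2\|\mathbf 1_U\|_\Sigma^2\le\tau\langle K_U,\Sigma_U\rangle$. With (F1), this bounds the bracket in (5) by $\langle K,\Sigma\rangle$.

(ii) Take the incidence graph of the $q^2$ points and $q^2$ non-vertical lines of $\mathbb F_q^2$. Let $S_b$ be the set of lines of slope $b$, and put
$$\Sigma_b=D_{\mathbf 1_{S_b}}+\mathbf 1_{S_b}\mathbf 1_{S_b}^\top+\gamma I,\qquad\gamma>0.$$
Clustering each line of $S_b$ with its points gives $V^{\rm fix}(\Sigma_b)\le8q+o(1)$ as $\gamma\to0$.

Let $w$ be the learner's weights on the lines. If two lines have weights of opposite signs, they are parallel. Every line of another slope then contains both a treated and a control point, and so has weight zero. Thus $w$ either has a single sign or is supported on one $S_b$. In both cases,
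$$\|w\|_2^2+\sum_b\Big(\sum_{i\in S_b}w_i\Big)^2\ge\|w\|_1^2/q.$$
Since $\mathbb E\|w\|_1=2q^2$, we get $\sum_bV_1(\pi,\Sigma_b)\ge4q^3$. Some $b$ therefore has $V_1(\pi,\Sigma_b)\ge4q^2$. Letting $\gamma\to0$ gives the ratio $q/2=\sqrt{R/8}$. ∎

### A.5 Proof of Theorem 2

The minimizers in Algorithm 1 exist by continuity, and we take measurable selections. By (F1), $\varphi(x)>0$ for $x\ne0$ almost surely, so $\hat K$ exists. By (F3), the kernel before the final rescaling is
$$\tilde K=2\hat K+8(y-\hat z)(y-\hat z)^\top\in\mathcal K(\mathbf 1).$$
The procedure is therefore exposure-weighted. Write $\sigma_i=\Sigma_{ii}^{1/2}$.

**Lemma 1 (splitting).** Let $K\in\mathcal K(\mathbf 1)$, $V=\langle K,\Sigma\rangle$, $y\in[0,1]^R$ and $\theta>0$. There is a vector $z$ with $0\le z\le y$ such that
$$\langle D_zKD_z,\sigma\sigma^\top\rangle\le\theta\,\sigma^\top z,\qquad\|y-z\|_\Sigma^2\le V\sigma^\top z/\theta.$$

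*Proof.* Let $u=D_\sigma z$ minimize $\frac12u^\top Ku-\theta\mathbf 1^\top u$ over $0\le z\le y$.

If $z_i>0$, optimality gives $(Ku)_i\le\theta$. Hence $u^\top Ku\le\theta\sigma^\top z$, which is the first claim.

If $z_i<y_i$, optimality gives $(Ku)_i\ge\theta$. Since also $Ku\ge0$, we have $0\le y-z\le Ku/\theta$. Non-negativity of $\Sigma$ and (F4) give
$$\|y-z\|_\Sigma^2\le\theta^{-2}(u^\top Ku)V\le V\sigma^\top z/\theta.\qquad∎$$

**Step 1: uniform estimates.** Consider a repetition in which the algorithm reaches its second step. Let $\Lambda\ge1$ be the smallest number such that
$$\Lambda^{-1}\|v\|_\Sigma\le\|v\|_{\hat\Sigma_j}\le\Lambda\|v\|_\Sigma$$
in the following two cases:

- $j=1$ and $v$ has at most $k$ non-zero entries;
- $j=2$ and $v$ is such a vector plus a multiple of $y$.

The vector $y$ is independent of the second batch. So each case involves at most $\binom Rk\le e^{n/4}$ subspaces that are independent of the relevant batch. Each has dimension at most $r=k+1\le n/2$.

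On one such subspace, the distortion is controlled by the extreme singular values of an $n\times r$ standard Gaussian matrix. For $u\ge1$ and $n-r\ge4$, these satisfy
$$\mathbb P\big(s_{\max}\ge\sqrt n+\sqrt r+u\sqrt n\big)\le e^{-nu^2/2},\qquad\mathbb P\Big(\frac1{s_{\min}}\ge\frac{eu\sqrt n}{n-r+1}\Big)\le u^{-(n-r)}$$
(Davidson and Szarek, 2001, Theorem II.13; Halko et al., 2011, Proposition 10.4). A union bound gives $\mathbb P(\Lambda>2eu)\le4e^{n/4}u^{-n/2}$. Consequently,
$$\mathbb P(\Lambda>9u)\le4u^{-n/2}\qquad(u\ge1).\tag{6}$$
Below, $\lesssim$ hides a factor $C\Lambda^C$, where $C$ does not depend on $n_0$.

Take a non-zero $v\ge0$. Draw an index $i$ with probability $\sigma_iv_i/\sigma^\top v$, and multiply the $i$th unit vector by $\sigma^\top v/\sigma_i$. Let $\tilde v$ be the average of $k$ independent copies. It has at most $k$ non-zero entries and mean $v$. Moreover,
$$\mathbb E\|\tilde v-v\|_\Sigma^2\le(\sigma^\top v)^2/k,\qquad\mathbb E\|\tilde v-v\|_{\hat\Sigma_j}^2\le\Lambda^2(\sigma^\top v)^2/k.$$
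Let $b_1=0$ and $b_2=y$. Apply the definition of $\Lambda$ to $b_j-\tilde v$ and average over $\tilde v$. This gives
$$\|b_j-v\|_\Sigma^2\lesssim\|b_j-v\|_{\hat\Sigma_j}^2+\frac{(\sigma^\top v)^2}k,\qquad\|b_j-v\|_{\hat\Sigma_j}^2\lesssim\|b_j-v\|_\Sigma^2+\frac{(\sigma^\top v)^2}k.\tag{7}$$
We also have $\sigma/\Lambda\le\hat\sigma\le\Lambda\sigma$. Summing (7), with $j=1$, over the decomposition in (F1) shows that every kernel $K'$ satisfies
$$\langle K',\Sigma\rangle\lesssim\langle K',M\rangle\lesssim\langle K',\Sigma+\sigma\sigma^\top/k\rangle.\tag{8}$$

**Step 2: the first split.** Fix $K\in\mathcal K(\mathbf 1)$ with $V=\langle K,\Sigma\rangle\le2V^*(\Sigma)$. Comparing $\hat x$ with $0$ gives
$$\varphi(\hat x)^2\le\eta^2(\hat\sigma^\top\mathbf 1)^2\lesssim\eta^2R\operatorname{tr}\Sigma\le V\sqrt{R/k}.\tag{9}$$
Comparing $\hat x$ with $\hat x+z$ and using subadditivity gives
$$\eta\,\hat\sigma^\top z\le\varphi(z)\qquad\text{for all }0\le z\le y.\tag{10}$$

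**Step 3: the second split.** Take $z$ from Lemma 1 with $\theta=k\eta\sqrt V$. By non-negativity, $\langle D_zKD_z,\Sigma\rangle\le V$. Hence (F2), (8) and (10) give
$$\varphi(z)^2\lesssim V+\eta\sqrt V\,\sigma^\top z\lesssim V+\sqrt V\,\varphi(z).$$
It follows that $\varphi(z)\lesssim\sqrt V$, and then (10) gives $\sigma^\top z\lesssim\sqrt V/\eta$. With the second bound of Lemma 1,
$$\|y-z\|_\Sigma^2+\frac{(\sigma^\top z)^2}k\lesssim\frac V{k\eta^2}=V\sqrt{R/k}.$$
By (7) and $k\le R$, we conclude that $F(\hat z)^2\le F(z)^2\lesssim V\sqrt{R/k}$.

Applying (7) again gives $\|y-\hat z\|_\Sigma\lesssim F(\hat z)$. By (8) and subadditivity, $\langle\hat K,\Sigma\rangle\lesssim\{\varphi(\hat x)+F(\hat z)\}^2$. Together with (9), these yield $\langle\tilde K,\Sigma\rangle\lesssim V\sqrt{R/k}$.

For $n_0$ large enough, (6) bounds the required moment of $\Lambda$ by a constant. Hence
$$\mathbb E\langle\tilde K,\Sigma\rangle\le C\sqrt{R/k}\;V^*(\Sigma).$$

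**Step 4: averaging over repetitions.** If $k<R$, the maximality of $k$ gives $b/\log(eb)<4R/n$ for $b=R/(k+1)$. Since $t\le2n+2$, in all cases
$$R/k\le C\{1+(R/t)\log(e+R/t)\}.$$
Repetitions that use Proposition 2(i) have $t\le C\log(eR)$, and hence $t\le C\log(e+R/t)$. So every repetition $t$ has expected cost at most
$$C\min\Big\{\sqrt R,\ 1+\sqrt{(R/t)\log(e+R/t)}\Big\}V^*(\Sigma).$$
For $t\le N$, we have $\log(e+R/t)\le\{1+\log(N/t)\}\log(e+R/N)$. Finally,
$$\frac1N\sum_{t=1}^N\sqrt{\frac Nt\Big(1+\log\frac Nt\Big)}\le\int_0^1\sqrt{\frac{1+\log(1/u)}u}\,du<\infty.$$
Averaging over $t$ proves the theorem. ∎

## Appendix B. Discussion and Future Works

Theorems 1 and 2 agree up to constants when $N$ is bounded and when $N$ is at least of order $R$. In between, a factor of at most $\sqrt{\log(e+R/N)}$ remains. Against the best single partition, we locate the exponent for exposure-weighted procedures only between $1/3$ and $1/2$, apart from the case $N=1$. The exponent $1/13$ for general unbiased weights has not been optimized.

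The lower bounds need growing degrees. A graph of maximum degree $d$ splits into $d^2+1$ conflict-free sets, so (F1)–(F3) give a ratio of at most $d^2+1$ without any data. This is consistent with the good performance that Zhu et al. observe on grids. Our results limit the extension of that performance to general networks.

Two further questions are whether the square-root ratio is attainable in polynomial time, and how it changes when $g$ must also be learned.
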